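# Coradiant sets that admit an exact scalarization of proper ε-efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $C$ be a closed convex coradiant set that avoids the origin in a real normed space of dimension at least two. We determine when, for every outcome set, the ε-properly efficient points with respect to $C$ are characterized by continuous sublinear functions at the same tolerance ε. This happens if and only if $C$ satisfies a gap condition and a rotundity condition. The function can then be taken as a linear functional plus an equivalent norm, both depending on the problem. No separation property or compact base is assumed. The gap condition alone is equivalent to the exactness of an explicit one-parameter scalarization at all tolerances other than one threshold value. All Bishop–Phelps coradiant sets satisfy both conditions exactly when the norm is locally uniformly rotund. A Banach space contains a solid set satisfying both exactly when it has an equivalent norm of this kind. In $\mathbb R^p$ we also find all sets $C$ for which the given norm suffices; for the Euclidean norm they are the half-lines. A four-point example shows that the necessary condition of Sayadi-bander, Pourkarimi, Kasimbeyli and Basirzadeh fails as stated.

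**Keywords** Multiobjective optimization · Proper ε-efficiency · Coradiant set · Bishop–Phelps coradiant set · Scalarization · Locally uniformly rotund norm

## 1 Introduction

Problems with several objectives are commonly solved by passing to scalar problems [4]. Since scalar problems are solved only up to a tolerance, one needs to know how that tolerance relates to the accuracy of the vector solution. Approximate efficiency goes back to Kutateladze [14]. Gutiérrez, Jiménez and Novo [10, 11] brought its many variants into one framework, in which a coradiant set $C$ describes the improvements that are too large to be ignored.

Kasimbeyli [13] characterized properly efficient points of nonconvex sets by the functions $\ell+\alpha\|\cdot\|$, with $\ell$ linear. Sayadi-bander, Pourkarimi, Kasimbeyli and Basirzadeh [16] carried this method over to approximate solutions. Their main result [16, Theorems 6 and 7, Corollary 1] describes the ε-properly efficient points of a set in $\mathbb R^p$ as approximate minimizers of such functions. It assumes that $C$ has a compact base. Its necessity part also assumes a separation property between $C$ and its neighborhoods.

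The closest later work is due to García-Castaño and Melguizo-Padial. In [6] they point out difficulties in the separation theorem of [16] and derive optimality conditions in normed spaces from a new one. That theorem assumes the strict separation property of [9], and separates $C$ from the boundary of $\eta K$ for small $\eta$, where $K$ is a coradiant set with a norm base. In [7] the norm base is replaced by a regularity condition, and ε-efficiency is scalarized by a radial function. In [8] compact sets are separated from closed radiant sets by finite maxima of superlinear functions, which need not be superlinear. Superlinear separation of single points is due to Zaffaroni [18]; as recalled in [8], he also obtained a norm-linear version for locally uniformly rotund (LUR) norms.

These works do not identify the sets $C$ for which one sublinear function certifies each ε-properly efficient point with no loss of tolerance. We solve this problem for closed convex coradiant sets avoiding the origin, using two conditions (G) and (R) on $C$ alone.

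- The main result, Theorem 4, states that the characterization holds for all outcome sets if and only if (G) and (R) hold. The scalarizing function can be taken as $\ell+N$, where $N$ is an equivalent norm depending on the problem.
- Condition (G) alone is equivalent to the exactness of a one-parameter family outside one threshold tolerance. If (G) fails, then for some outcome set no finite loss of tolerance is enough (Theorem 3).
- The uniform inequality required in [16] can always be achieved, after renorming, exactly when the set of directions of $C$ is compact (Theorem 5). We also settle the variant of proper efficiency in which the enlarged coradiant set must be convex (Theorem 6).
- Renorming cannot be avoided. Example 1 contradicts [16, Theorem 6], and Theorem 7 lists all sets in $\mathbb R^p$ for which a prescribed norm suffices.

Our results therefore correct the main theorem of [16] as well as extend it.

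Several ideas come from elsewhere. Cogauges of convex coradiant sets were studied by Zaffaroni [19]. Our one-parameter family is the classical Lipschitz regularization [12] applied to the cogauge, and it plays the role of Henig dilating cones [2]. Lemma 5 is in the spirit of Petschke's representation of cones by renorming [15]. Boundary half-lines are known to obstruct fine outer approximation of convex bodies [1], and they reappear in Proposition 1.

Section 2 collects definitions and gives the counterexample. Section 3 introduces (G) and (R) and relates them to Bishop–Phelps coradiant sets and LUR norms. Section 4 contains the scalarization theorems, and Sect. 5 concludes.

## 2 Preliminaries

Let $Y$ be a real normed space of dimension at least two, with closed unit ball $\mathbb B$ and unit sphere $\mathbb S$. We consider a vector minimization problem through its outcome set $A\subseteq Y$, which is an arbitrary nonempty set.

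**Definition 1** A set $C$ is *coradiant* if $tC\subseteq C$ for all $t\ge1$. A nonempty set $Q$ is *radiant* if $tQ\subseteq Q$ for all $t\in[0,1]$.

Throughout, $C$ is a nonempty closed convex coradiant set with $0\notin C$. We write
$$C(\varepsilon)=\varepsilon C,\qquad P=\bigcup_{\varepsilon>0}C(\varepsilon),\qquad \Sigma=P\cap\mathbb S,\qquad d=\operatorname{dist}(0,C)>0 .$$
The *cogauge* of $C$ is $\gamma(x)=\sup\{t>0:x\in tC\}$ for $x\in P$, and $\gamma(x)=0$ otherwise. A *compact base* of $C$ is a compact set $B$ with $C=[1,\infty)B$. If one exists, then $\Sigma$ is compact.

**Lemma 1**

(a) *The cogauge is finite and positively homogeneous, $P=\{\gamma>0\}$ and $C=\{\gamma\ge1\}$. It is superadditive on $P$, and $C+\operatorname{cl}P\subseteq C$.*

(b) *A positively homogeneous function that is at least $1$ on $C$ is at least $\gamma$ on $P$.*

(c) *If $z\notin C$, there is $f\in Y^*$ with $f\ge1$ on $C$ and $f(z)<1$.*

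(d) *Let $g\in Y^*\setminus\{0\}$ attain its minimum $\beta$ over $C$. Then $\beta\ge0$. If $\beta>0$, then $\gamma\le g/\beta$ on $P$. If $\beta=0$, then $\operatorname{dist}(x,Y\setminus P)\le g(x)/\|g\|$ for $x\in C$.*

*Proof* Part (a) follows from $\gamma\le\|\cdot\|/d$, the closedness of $C$, and $sC+tC=(s+t)C$ for $s,t>0$. For (b), use $x/\gamma(x)\in C$. For (c), strongly separate $C$ from the compact segment $[0,z]$, which misses $C$, and normalize. In (d), $\beta\ge0$ because $2C\subseteq C$. The case $\beta>0$ follows from (b). If $\beta=0$, then $\{g<0\}\subseteq Y\setminus P$. □

**Definition 2** [16] Let $\varepsilon>0$. A point $\bar y\in A$ is *ε-properly efficient* if there is a coradiant set $K$ with $C\subseteq\operatorname{int}K$ and $(\bar y-\varepsilon K)\cap A=\emptyset$.

**Definition 3** A continuous sublinear function $T:Y\to\mathbb R$ is an *ε-certificate* for $\bar y\in A$ if
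$$T(-c)<-\varepsilon\quad\text{for all }c\in C(\varepsilon),\qquad T(y-\bar y)\ge-\varepsilon\quad\text{for all }y\in A. \tag{1}$$
It is *uniform* if $\inf_{y\in A}T(y-\bar y)>-\varepsilon$.

For $T=\ell+\alpha\|\cdot\|$ with $\alpha\ge0$, the first inequality in (1) says that $(\ell,\alpha)$ belongs to the augmented dual set $C^{a\#}_\varepsilon(\varepsilon)$ of [16]. The level $\lambda$ used there can be changed to $\varepsilon$ by rescaling $T$. Thus [16, Theorem 6] asserts the existence of a uniform certificate of this form.

In proofs we use
$$\varphi(x)=-T(-x),\qquad Z=\varepsilon^{-1}(\bar y-A),\qquad Q=\operatorname{cl}([0,1]Z). \tag{2}$$
The function $\varphi$ is superlinear and Lipschitz, and (1) becomes
$$\varphi>1\ \text{ on }C,\qquad \varphi\le1\ \text{ on }Z\ \text{(equivalently, on }Q). \tag{3}$$
A point with an ε-certificate is ε-properly efficient, with the convex set $K=\{\varphi>1\}$. The question is when the converse holds.

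**Definition 4** A sequence $(x_n)$ of nonzero vectors *escapes* if no subsequence of $(x_n/\|x_n\|)$ converges to a point of $P$.

Escaping is preserved by passing to subsequences, multiplying the terms by positive numbers, and passing to an equivalent norm. Suppose that $c_n\in C$ and $\|x_n-c_n\|\to0$. Since $\|c_n\|\ge d$, the sequence $(x_n)$ escapes if and only if $(c_n)$ does, where finitely many zero terms are ignored. Finally, $C$ contains no escaping sequence if and only if $\Sigma$ is compact.

**Lemma 2**

(a) *A point $\bar y\in A$ is ε-properly efficient if and only if the set $Q$ in (2) misses $C$.*

(b) *If $(z_n)$ escapes and no $z_n$ lies in $C$, then $0$ is $1$-properly efficient in $\{0\}\cup\{-z_n:n\ge1\}$.*

(c) *Let $Q$ be a closed radiant set that misses $C$. Every sequence in $Q\setminus\{0\}$ that does not escape has a subsequence converging to a point of $Q$.*

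*Proof* (a) If $K$ is as in Definition 2, then $Y\setminus K$ contains $Z$, hence $0$, and is radiant. So $Q\subseteq Y\setminus\operatorname{int}K\subseteq Y\setminus C$. Conversely, take $K=Y\setminus Q$.

(b) Suppose that $t_kz_{n_k}\to c\in C$ with $t_k\in[0,1]$. If some index $n$ occurs infinitely often, then $c\in[0,1]z_n$, so $z_n\in C$. Otherwise $n_k\to\infty$ and $z_{n_k}/\|z_{n_k}\|\to c/\|c\|\in P$. Both cases are impossible, so (a) applies.

(c) Pass to a subsequence with $z_n/\|z_n\|\to u\in P$. If $\|z_n\|\ge1/\gamma(u)$ infinitely often, then $u/\gamma(u)\in Q\cap C$. Hence the norms are bounded, and a further subsequence converges. □

Convexity of $C$ is no restriction for our question. Part (a) does not use it, and shows that $0$ is $1$-properly efficient in $\{0,-z\}$ for every $z\notin C$. If all these points have certificates, then $C$ is an intersection of convex sets $\{\varphi>1\}$.

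**Example 1** In the Euclidean plane let
$$C=\{(u,v):v\ge3,\ 3|u|\le4v\},\qquad A=\{(0,0),(0,-2),(15,-8),(-15,-8)\}.$$
The set $C$ has the compact minimal base $B=[-4,4]\times\{3\}$. By Lemma 2(a), the origin is $1$-properly efficient.

The separation hypothesis of [16, Theorem 6] holds. Indeed, let $\theta\in(0,1)$, $D_\theta=[1,\infty)(B+\theta\mathbb B)$ and $t\ge5+\theta$. The set $C\cap t\mathbb S$ is an arc around the vertical axis, of half-angle $\omega=\arccos(3/5)$. The set $\operatorname{bd}D_\theta\cap t\mathbb S$ consists of two points at an angle $\omega_\theta\in(\omega,\pi/2)$ from that axis. The convex hull of the arc lies in $\{v\ge t\cos\omega\}$. The convex hull of the two points and the origin lies in $\{v\le t\cos\omega_\theta\}$. So the two hulls are disjoint, as required.

Suppose now that $\alpha\ge0$, that $\ell-\alpha\|\cdot\|>\lambda$ on $C$, and that $\ell+\alpha\|\cdot\|\ge-\lambda$ on $A$. Put $a=\ell(0,1)$. Averaging over the pairs $(\pm4,3)$ and $(\pm15,-8)$, and using the point $(0,-2)$, gives
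$$3a-5\alpha>\lambda,\qquad 8a-17\alpha\le\lambda,\qquad 2a-2\alpha\le\lambda .$$
Hence $15\alpha<5a<12\alpha$, which is impossible. The conclusion of [16, Theorem 6] therefore fails for every $\lambda>0$.

## 3 Gap and rotundity conditions for coradiant sets

**Definition 5** The set $C$ satisfies

- the *gap condition* **(G)** if no sequence $(c_n)$ in $C$ with $\operatorname{dist}(c_n,Y\setminus P)\to0$ escapes;
- the *rotundity condition* **(R)** if, for each $c\in C$, no sequence $(c_n)$ in $C$ with $\gamma(c+c_n)\to2$ escapes.

Note that $\gamma(c+c_n)\ge2$ always. Both conditions are invariant under equivalent renorming. Both hold when $\Sigma$ is compact, and in particular when $C$ has a compact base.

**Lemma 3** *If (G) and (R) hold, there is $\ell_0\in Y^*$ such that*
$$\ell_0(x)\ge\|x\|\qquad\text{for all }x\in P. \tag{4}$$

*Proof* It suffices to find $f\in Y^*$ with $\inf_\Sigma f>0$. If $\Sigma$ is compact, any functional from Lemma 1(c) will do.

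Otherwise $C$ contains an escaping sequence, so (G) gives $\operatorname{int}P\ne\emptyset$. As $C+P\subseteq C$, there is $x\in\operatorname{int}C$. Then $\gamma(x)>1$ and $c=x/\gamma(x)\in\operatorname{bd}C$. Let $g\ne0$ attain its minimum over $C$ at $c$. From $\gamma(x)g(c)=g(x)>g(c)$ we get $g(c)>0$. Put $f=g/g(c)$, so that $f\ge\gamma>0$ on $P$.

Suppose that $u_n\in\Sigma$ and $f(u_n)\to0$, and put $c_n=c+f(u_n)^{-1/2}u_n\in C$. Then $\|c_n\|\to\infty$ and $f(c_n)\to1$. Since $f>0$ on $P$, the sequence escapes. But $\gamma(c+c_n)\le f(c+c_n)\to2$, contrary to (R). □

In finite dimensions (R) has a simple geometric form.

**Proposition 1** *Let $Y=\mathbb R^p$. If the direction of every half-line contained in $\operatorname{bd}C$ belongs to $P$, then (R) holds. The converse is true under (G).*

*Proof* Let $c\in C$ and let $(c_n)$ be an escaping sequence in $C$. It has no bounded subsequence. After passing to a subsequence, $c_n/\|c_n\|\to e\in\operatorname{cl}P\setminus P$. The half-line $c+\mathbb R_+e$ lies in $C$ but not in $\operatorname{bd}C$, so $c+te\in\operatorname{int}C$ for some $t>0$. Put $s_n=t/\|c_n\|$ and $x_n=(1-s_n)c+s_nc_n$. Then $x_n\to c+te$, so there is $\eta>0$ with $\gamma(x_n)\ge1+\eta$ for large $n$. Since $c+c_n=x_n+s_nc+(1-s_n)c_n$, we get $\gamma(c+c_n)\ge2+\eta$ for large $n$. This proves (R).

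Conversely, let $c+\mathbb R_+e\subseteq\operatorname{bd}C$ with $e\ne0$ and $e\notin P$. The sequence $c_n=c+ne$ escapes. A nonzero functional attaining its minimum $\beta$ over $C$ at $c+e$ is constant on the half-line. By Lemma 1(d), (R) fails if $\beta>0$, and (G) fails if $\beta=0$. □

**Example 2** The following sets in $\mathbb R^p$ are all associated with the Pareto order.

1. The set $\{y\ge0:\sum y_i\ge1\}$ has a compact base, so it satisfies both conditions.
2. The set $\{y>0:\sum1/y_i\le1\}$ satisfies both, although $\Sigma$ is not compact. Indeed, $P$ is the open orthant, all coordinates exceed $1$ on $C$, and $\operatorname{bd}C$ contains no segment.
3. The Kutateladze set $q+\mathbb R^p_+$, with all $q_i>0$, satisfies (G). It fails (R), because its boundary contains $q+\mathbb R_+(1,0,\dots,0)$.
4. The set $\{y>0:\prod y_i\ge1\}$ satisfies (R), since its boundary contains no segment. It fails (G) along $(n,1/n,1,\dots,1)$.

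Thus the two conditions are independent.

Following [16], for $\beta>0$ and $\|\ell\|>1$ we call
$$C(\ell,\beta)=\{y:\ell(y)-\|y\|\ge\beta\}$$
a *Bishop–Phelps coradiant set*. Its cogauge is $\max\{\ell-\|\cdot\|,0\}/\beta$. Its set $\Sigma$ is a nonempty proper open subset of the connected sphere, so it never has a compact base.

Recall that the norm is LUR if $x,x_n\in\mathbb S$ and $\|x+x_n\|\to2$ imply $x_n\to x$. In finite dimensions this is the same as strict convexity.

**Theorem 1** *Every Bishop–Phelps coradiant set satisfies (G). All of them satisfy (R) if and only if the norm is LUR.*

*Proof* For $c\in C(\ell,\beta)$ we have $\operatorname{dist}(c,Y\setminus P)\ge\beta/(\|\ell\|+1)$, which gives (G). For $c,c'\in C(\ell,\beta)$,
$$\gamma(c+c')=\gamma(c)+\gamma(c')+\beta^{-1}\bigl(\|c\|+\|c'\|-\|c+c'\|\bigr). \tag{5}$$

Let the norm be LUR and let $\gamma(c+c_n)\to2$. Choose norm-one functionals $f_n$ with $f_n(c+c_n)=\|c+c_n\|$. By (5), both $\|c\|-f_n(c)$ and $\|c_n\|-f_n(c_n)$ tend to zero. As $\|c_n\|\ge d$, the norm of $c/\|c\|+c_n/\|c_n\|$ tends to $2$. Hence $c_n/\|c_n\|\to c/\|c\|\in P$, and (R) holds.

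Conversely, assume (R) for all these sets. Let $x,x_n\in\mathbb S$ with $\|x+x_n\|\to2$. It suffices to find a subsequence converging to $x$. Take norm-one functionals with $f(x)=1$ and $f_n(x+x_n)=\|x+x_n\|$. Then $f_n(x)\to1$ and $f_n(x_n)\to1$.

Work with $C=C(2f,1)$, for which $\gamma(x)=1$. The vectors $y_n=4x+x_n$ satisfy $\gamma(y_n)\ge6-5=1$, and both $f_n(y_n)$ and $\|y_n\|$ tend to $5$. For $c_n=y_n/\gamma(y_n)$, (5) gives
$$\gamma(x+c_n)\le2+(1-f_n(x))+(\|y_n\|-f_n(y_n))\to2 .$$
By (R), a subsequence of $(y_n/\|y_n\|)$ converges. Along it $x_n\to x'$ for some $x'\in\mathbb S$ with $\|x+x'\|=2$.

Suppose that $x'\ne x$. Then $x$ and $x'$ are linearly independent, and $\|sx+tx'\|=s+t$ for $s,t\ge0$. Choose $\ell\in Y^*$ with $\ell(x)=2$ and $\ell(x')=1$. In $C(\ell,1)$ the sequence $x+nx'$ escapes, since $x'\notin P$, while $\gamma(2x+nx')=2$. This contradicts (R). □

The next proof uses a theorem of Troyanski [17] (see also [5]). A point of a bounded closed convex set is *quasi-denting* if, for every $\eta>0$, it lies in an open slice that can be covered by finitely many sets of diameter less than $\eta$. The theorem states that a Banach space has an equivalent LUR norm if every point of its unit sphere is quasi-denting for the unit ball.

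**Theorem 2** *A Banach space contains a set $C$ with nonempty interior satisfying (G) and (R) if and only if it has an equivalent LUR norm.*

*Proof* Sufficiency follows from Theorem 1. For necessity, take $a\in\operatorname{int}C$ and put $W=(C-a)\cap(a-C)$. This is a closed convex symmetric neighborhood of $0$. By Lemma 3, every $w\in W$ satisfies
$$\|a+w\|\le\ell_0(a+w)+\ell_0(a-w)=2\ell_0(a).$$
So $W$ is the unit ball of an equivalent norm.

Let $w\in\operatorname{bd}W$. By symmetry we may assume that $c=a+w\in\operatorname{bd}C$. Let $g\ne0$ attain its minimum $\beta$ over $C$ at $c$. Suppose that $w_n\in W$ and $g(w_n)\to g(w)$, and put $c_n=a+w_n$. By Lemma 1(d), either $\gamma(c+c_n)\to2$ or $\operatorname{dist}(c_n,Y\setminus P)\to0$. So $(c_n)$ does not escape. Being bounded, it has a convergent subsequence, and so does $(w_n)$.

Consider the slices $W_n=\{v\in W:g(v)<g(w)+1/n\}$. If for some $\eta>0$ no $W_n$ were covered by finitely many balls of radius $\eta$, we could choose an $\eta$-separated sequence with $w_n\in W_n$. This has just been excluded. Hence $w$ is quasi-denting, and Troyanski's theorem applies. □

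Such sets therefore exist in all separable Banach spaces and all reflexive spaces, but not in $\ell_\infty$; see [3] for these renorming facts.

## 4 Scalarization

For $L>1/d$ define
$$T_L(y)=\inf\{L\|y+tc\|-t:\ t\ge0,\ c\in C\}.$$
This function depends only on $C$ and $L$. Its superlinear counterpart is
$$\varphi_L(x)=-T_L(-x)=\sup\{t-L\|x-tc\|:\ t\ge0,\ c\in C\}.$$

**Lemma 4**

(a) *The function $\varphi_L$ is finite, superlinear, $L$-Lipschitz, at least $1$ on $C$, and nonincreasing in $L$.*

(b) *If $\varphi_L(z)\ge1$ for all $L>1/d$, then $z\in C$.*

(c) *For each $z$ there is $f\in Y^*$ with $\|f\|\le L$, $f\ge1$ on $C$, and $f(z)=\varphi_L(z)$.*

*Proof* (a) Since $Ld>1$, we have $|\varphi_L(x)|\le L\|x\|$. Superadditivity follows from the convexity of $C$, and the other properties are immediate.

(b) If $z\notin C$, take $f$ from Lemma 1(c). For $L\ge\|f\|$ we have $t-L\|z-tc\|\le f(tc)+f(z-tc)=f(z)$. Hence $\varphi_L(z)<1$.

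(c) By the Hahn–Banach theorem there is a linear $f\ge\varphi_L$ with $f(z)=\varphi_L(z)$. It has the stated properties by (a). □

**Lemma 5** *Assume (4), and let $\varphi$ be superlinear and $M$-Lipschitz. There are $\ell\in Y^*$ and an equivalent norm $N$ such that $\ell-N\le\varphi$ on $Y$ and $\ell-N=\varphi$ on $P$.*

*Proof* Put $\ell=(M+1)\ell_0$ and
$$N(x)=\max\{\ell(x)-\varphi(x),\ -\ell(x)-\varphi(-x),\ \|x\|\}.$$
This function is symmetric, continuous, sublinear and at least $\|\cdot\|$, so it is an equivalent norm. Clearly $\ell-N\le\varphi$. On $P$ the first term of the maximum is at least $\|x\|$ and the second is negative. □

Under (4), every certificate can thus be replaced by one of the form $\ell+N$. We write $(\ell_L,N_L)$ for the pair obtained from $\varphi_L$.

Proper ε-efficiency persists when ε increases. It therefore has a threshold
$$\varepsilon^*=\inf\{\varepsilon>0:\bar y\text{ is ε-properly efficient in }A\}\in[0,\infty].$$

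**Theorem 3** *The following statements are equivalent.*

(i) *$C$ satisfies (G).*

(ii) *Whenever $\bar y$ is ε-properly efficient in a set $A$, there is $L$ such that $T_L(y-\bar y)>-\varepsilon$ for all $y\in A$.*

(iii) *For every $A$ and $\bar y\in A$,*
$$\varepsilon^*=-\lim_{L\to\infty}\ \inf_{y\in A}T_L(y-\bar y).$$

(iv) *Whenever $\bar y$ is ε-properly efficient in a set $A$ for every $\varepsilon>0$, some continuous sublinear $T$ with $T\le-1$ on $-C$ is bounded below on $A-\bar y$.*

*Proof* (i)⇒(ii). Let $Q$ be as in (2). We show that
$$\varphi_L<1\ \text{ on }Q\quad\text{for some }L. \tag{6}$$
Otherwise, for each integer $n>1/d$ there is $z_n\in Q$ with $\varphi_n(z_n)\ge1$.

If $(z_n)$ does not escape, Lemma 2(c) gives a subsequence converging to some $z\in Q$. By Lemma 4(a), $\varphi_L(z)\ge1$ for every $L$. Then $z\in C$, which is impossible. So $(z_n)$ escapes.

Since $\gamma(z_n)<1\le\varphi_n(z_n)$, there are $t_n\ge0$ and $c_n\in C$ with
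$$t_n-n\|z_n-t_nc_n\|>\gamma(z_n)\ge0 .$$
In particular $t_n>0$. Put $w_n=z_n/t_n$ and $s_n=n\|w_n-c_n\|$. Then
$$0\le\gamma(w_n)<1-s_n. \tag{7}$$
Thus $s_n<1$, so $\|w_n-c_n\|\to0$ and $(c_n)$ escapes. Also $s_n>0$, because $w_n\notin C$.

Put $v_n=c_n+(w_n-c_n)/s_n$, so that $w_n=(1-s_n)c_n+s_nv_n$. If $v_n\in P$, superadditivity gives $\gamma(w_n)\ge1-s_n$, contrary to (7). Hence $v_n\notin P$. As $\|v_n-c_n\|=1/n$, this contradicts (G).

(ii)⇒(iii). The numbers $e_L=-\inf_{y\in A}T_L(y-\bar y)$ are nonnegative and nonincreasing in $L$. By (ii), their limit is at most $\varepsilon^*$. If $e_L<\varepsilon$, then $sT_L$ is an ε-certificate for every $s>1$ with $se_L<\varepsilon$. Hence $\varepsilon^*\le e_L$.

(iii)⇒(iv). Take $T=T_L$ with $L$ large.

(iv)⇒(i). If (G) fails, there are an escaping sequence $(c_n)$ in $C$ and nonzero $w_n\notin P$ with $\|w_n-c_n\|\to0$. For every $\varepsilon>0$ the sequence $(nw_n/\varepsilon)$ escapes and avoids $C$. By Lemma 2(b), $0$ is ε-properly efficient in $A=\{0\}\cup\{-nw_n:n\ge1\}$ for every $\varepsilon>0$. But if $T$ is sublinear, $M$-Lipschitz and at most $-1$ on $-C$, then
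$$T(-nw_n)\le n\bigl(-1+M\|w_n-c_n\|\bigr)\to-\infty .\qquad\square$$

Under (G), therefore, for every $\varepsilon\ne\varepsilon^*$ the point $\bar y$ is ε-properly efficient if and only if $\inf_{y\in A}T_L(y-\bar y)>-\varepsilon$ for some $L$. If (4) also holds, $T_L$ may be replaced by $\ell_L+N_L$. Condition (R) decides what happens at the threshold itself.

**Theorem 4 (main theorem)** *The following statements are equivalent.*

(i) *$C$ satisfies (G) and (R).*

(ii) *For every $A\subseteq Y$, $\bar y\in A$ and $\varepsilon>0$, the point $\bar y$ is ε-properly efficient if and only if it has an ε-certificate.*

(iii) *For every $A\subseteq Y$, $\bar y\in A$ and $\varepsilon>0$, the point $\bar y$ is ε-properly efficient if and only if there are $\ell\in Y^*$ and an equivalent norm $N$ such that*
$$\ell(c)-N(c)>\varepsilon\quad\text{for all }c\in C(\varepsilon),\qquad \ell(y-\bar y)+N(y-\bar y)>-\varepsilon\quad\text{for all }y\in A. \tag{8}$$

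*Proof* A certificate always implies proper ε-efficiency. So only the "only if" parts need proof, and (iii) implies (ii).

(i)⇒(iii). Let $\bar y$ be ε-properly efficient, and fix $L$ as in (6). For $z\in Q$ put $a_z=\max\{\varphi_{2L}(z),0\}$, so that $0\le a_z<1$. By Lemma 4(c), choose $f_z\in Y^*$ with
$$\|f_z\|\le2L,\qquad f_z\ge1\text{ on }C,\qquad f_z(z)=\varphi_{2L}(z).$$
Define
$$\varphi(x)=\inf_{z\in Q}\frac{2f_z(x)}{1+a_z}.$$
This function is superlinear and $4L$-Lipschitz. For $z\in Q$ we have $\varphi(z)\le2a_z/(1+a_z)<1$.

We claim that $\varphi>1$ on $C$. Suppose that $\varphi(c)\le1$ for some $c\in C$. Both $f_z(c)$ and $2/(1+a_z)$ are at least $1$. So there are $z_n\in Q$ such that, with $f_n=f_{z_n}$,
$$f_n(c)\to1,\qquad f_n(z_n)=\varphi_{2L}(z_n)\to1 .$$
The sequence $(z_n)$ escapes. Otherwise Lemma 2(c) would give $z\in Q$ with $\varphi_L(z)\ge\varphi_{2L}(z)=1$, contrary to (6).

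Choose $t_n\ge0$ and $c_n\in C$ with $t_n-2Lr_n\to1$, where $r_n=\|z_n-t_nc_n\|$. By (6),
$$(t_n-2Lr_n)+Lr_n\le\varphi_L(z_n)<1 .$$
Hence $r_n\to0$ and $t_n\to1$. It follows that $\|c_n-z_n/t_n\|\to0$. So $(c_n)$ escapes and $f_n(c_n)\to1$. By Lemma 1(b),
$$2\le\gamma(c+c_n)\le f_n(c)+f_n(c_n)\to2,$$
which contradicts (R). This proves the claim.

Lemmas 3 and 5 now give $\ell$ and $N$ with $\ell-N>1$ on $C$ and $\ell-N<1$ on $Q$. This is (8).

(ii)⇒(i). Condition (G) follows from Theorem 3, since (ii) implies statement (iv) there. Suppose that (R) fails for $c$ and $(c_n)$, and put $x_n=c+c_n$.

We first check that $(x_n)$ escapes. Otherwise, along a subsequence, $x_n/\|x_n\|\to u\in P$ and $\|x_n\|\to r\le\infty$. If $r=\infty$, then $c_n/\|c_n\|\to u$. If $r<\infty$, then $c_n\to ru-c$, and this limit lies in $C$. Both cases contradict the fact that $(c_n)$ escapes.

The points $z_n=\frac n{n+1}\,x_n/\gamma(x_n)$ lie outside $C$. By Lemma 2(b) and (ii), there is a superlinear $\varphi$ with $\varphi>1$ on $C$ and $\varphi(z_n)\le1$ for all $n$. However,
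$$\varphi(z_n)\ge\frac n{n+1}\cdot\frac{\varphi(c)+1}{\gamma(x_n)}\to\frac{\varphi(c)+1}2>1 .\qquad\square$$

The following result takes the place of [16, Corollary 1].

**Corollary 1** *The characterization (8) holds for all Bishop–Phelps coradiant sets of $Y$ if and only if the norm is LUR. In that case, for $C=C(\ell',\beta)$, the pair $(\ell,N)$ can be chosen arbitrarily close to $(\ell'/\beta,\|\cdot\|/\beta)$, uniformly on $\mathbb B$.*

*Proof* The first assertion combines Theorems 1 and 4. The function $(\ell'-\|\cdot\|)/\beta$ is at least $1$ on $C$ and less than $1$ outside $C$. So if $(\ell,N)$ satisfies (8), then so does $t(\ell,N)+(1-t)(\ell'/\beta,\|\cdot\|/\beta)$ for every $t\in(0,1)$. □

We next determine when the uniform inequality of [16, Theorem 6] can be achieved.

**Theorem 5** *Every ε-properly efficient point of every set has a uniform ε-certificate if and only if $\Sigma$ is compact. In that case, for such a point, $\theta=\operatorname{dist}(Q,C)$ is positive and*
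$$\inf_{y\in A}T_L(y-\bar y)\ge-\varepsilon\,(1-\theta/d)\qquad\text{for all }L>1/\theta. \tag{9}$$
*Moreover, $s(\ell_L+N_L)$ is a uniform ε-certificate for these $L$ and all $s>1$ close enough to $1$.*

*Proof* Let $\Sigma$ be compact. If $z_n\in Q$, $c_n\in C$ and $\|z_n-c_n\|\to0$, then $(z_n)$ does not escape. Lemma 2(c) then gives a point of $Q\cap C$. Hence $\theta>0$. Also $\theta\le d$, since $0\in Q$.

Let $z\in Q$, $c\in C$ and $L>1/\theta$. If $t\ge1$, then $z/t\in Q$, so $t-L\|z-tc\|\le t(1-L\theta)\le0$. If $0\le t<1$, then $tc+(1-t)c_0\in C$ for every $c_0\in C$. This gives $\|z-tc\|\ge\theta-(1-t)d$, and therefore
$$t-L\|z-tc\|\le t-\|z-tc\|/d\le1-\theta/d .$$
This proves (9). Lemmas 3 and 5 give the last assertion.

If $\Sigma$ is not compact, choose an escaping sequence with $\gamma(c_n)=1$ and put $z_n=\frac n{n+1}c_n$. By Lemma 2(b), $0$ is $1$-properly efficient in $\{0\}\cup\{-z_n:n\ge1\}$. Every $\varphi$ as in (3) satisfies $\varphi(z_n)\ge n/(n+1)$, so no certificate is uniform. □

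Definition 2 does not require $K$ to be convex. If convexity is required, a larger class of sets $C$ qualifies.

**Theorem 6** *The following statements are equivalent.*

(i) *Every continuous superlinear function that is positive on $C$ has a positive infimum on $C$.*

(ii) *For every $A$, $\bar y\in A$ and $\varepsilon>0$, Definition 2 holds with a convex $K$ if and only if $\bar y$ has an ε-certificate.*

*They hold whenever $C$ satisfies (G), and whenever $C$ is a polyhedron in $\mathbb R^p$.*

*Proof* (i)⇒(ii). Let $K$ be convex and as in Definition 2. For $z\in Z$, the segment $[0,z]$ misses $\operatorname{int}K$. So there is a norm-one functional $g_z$ with $g_z>\beta_z:=\max\{0,g_z(z)\}$ on $\operatorname{int}K$. For $c\in C$,
$$g_z(c)\ge\beta_z+r(c),\qquad\text{where } r(c)=\operatorname{dist}(c,Y\setminus K)>0 .$$
In particular $\beta_z\le d$. By (i), applied to $\inf_zg_z$, there is $\delta>0$ with $g_z\ge\delta$ on $C$ for all $z$. The function
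$$\varphi=\inf_{z\in Z}\frac{g_z}{\max\{\beta_z,\delta/2\}}$$
is superlinear and Lipschitz. It is at most $1$ on $Z$, and $\varphi(c)\ge\min\{2,1+r(c)/d\}>1$ for $c\in C$. This is (3).

(ii)⇒(i). Let $\psi$ be continuous, superlinear and positive on $C$. Apply (ii) with $A=-\{\psi\le0\}$, $\bar y=0$, $\varepsilon=1$ and $K=\{\psi>0\}$. We obtain a Lipschitz superlinear $\varphi$ with $\varphi\ge1$ on $C$ and $\varphi\le1$ on the cone $\{\psi\le0\}$. By homogeneity, $\varphi\le0$ on this cone. Fix $c_0\in C$, and take $s>0$ so small that $\varphi(c-sc_0)>0$ for all $c\in C$. Then $\psi(c-sc_0)>0$, and so $\psi(c)>s\psi(c_0)$ for all $c\in C$.

Under (G), the same argument applies with $\varphi=\varphi_L$ from (6). Finally, let $C=\operatorname{co}\{v_i\}+\operatorname{cone}\{e_j\}$ be a polyhedron. Then $\psi(e_j)=\lim_{t\to\infty}\psi(v_1+te_j)/t\ge0$, so $\psi\ge\min_i\psi(v_i)>0$ on $C$. □

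It remains to decide when the given norm can be kept.

**Theorem 7** *Let $Y=\mathbb R^p$, $p\ge2$, with any norm. The following statements are equivalent.*

(i) *Every ε-properly efficient point of every set has an ε-certificate $\ell+\alpha\|\cdot\|$ with $\alpha\ge0$.*

(ii) *There are a nonempty proper face $F$ of $\mathbb B$ and a linear functional $w$, positive on $F$, such that $C=\{tu:u\in F,\ t\ge1/w(u)\}$.*

*In this case the certificate can be chosen uniform.*

*Proof* (i)⇒(ii). *Step 1: $\Sigma$ is compact.* Suppose that $(c_n)$ escapes, with $\gamma(c_n)=1$, and put $a_n=(c_n,\|c_n\|,1)\in\mathbb R^{p+2}$. The linear spans of the tails of $(a_n)$ decrease, so they stabilize. Hence some $a_m$ lies in all of them. We can thus choose pairwise disjoint finite sets $J_k$ and numbers $b_n$ with
$$a_m=\sum_{n\in J_k}b_na_n\qquad\text{for every }k\ge1 .$$
Choose numbers $\delta_n>0$ such that $\sum_{n\in J_k}|b_n|\delta_n\le1/k$ for every $k$.

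Apply Lemma 2(b) and (i) to $z_n=c_n/(1+\delta_n)$. We obtain $\ell$ and $\alpha$ such that $v_n=\ell(c_n)-\alpha\|c_n\|-1$ satisfies $0<v_n\le\delta_n$. Since $v_n$ is a fixed linear function of $a_n$, we get $0<v_m\le1/k$ for all $k$. This is a contradiction.

*Step 2: the norm and the cogauge are additive on $P$.* For integers $k>\max\{1,1/d\}$ put $Q_k=\{\varphi_k\le1-1/k\}$. These closed radiant sets increase and contain a fixed ball around $0$. By Lemma 4, their union is $Y\setminus C$.

By (i), applied to $A=-Q_k$, there is $\psi_k=\ell_k-\alpha_k\|\cdot\|$ with $\psi_k>1$ on $C$ and $\psi_k\le1$ on $Q_k$. Then $\psi_k\ge\gamma$ on $P$. If $s>\gamma(x)$, then $x/s\notin C$, so $\psi_k(x)\le s$ for large $k$. Consequently
$$\max\{\psi_k,0\}\to\gamma\quad\text{pointwise on }Y. \tag{10}$$

Suppose that $(\alpha_k)$ has a bounded subsequence. Since $\psi_k\le1$ on a fixed ball, $(\ell_k)$ is bounded along it. Then $\gamma$ is continuous by (10), so $\Sigma$ is both open and closed in $\mathbb S$. This is impossible, because $\mathbb S$ is connected and $P$ lies in an open half-space. Hence $\alpha_k\to\infty$.

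For $x,x'\in P$, the expression
$$\alpha_k\bigl(\|x\|+\|x'\|-\|x+x'\|\bigr)=\psi_k(x+x')-\psi_k(x)-\psi_k(x')$$
converges by (10). So the norm is additive on $P$. Hence so are all $\psi_k$, and so is $\gamma$. It follows that $\Sigma$ is convex and that $\gamma$ agrees on $P$ with a linear functional $w$.

*Step 3: $\Sigma$ is a face.* Let $a,b\in\mathbb B$ have their midpoint $u$ in $\Sigma$. Then $[a,b]\subseteq\mathbb S$, so each $\psi_k$ is affine on $[a,b]$. By (10), the numbers $\psi_k(a)$ and $\psi_k(b)$ are bounded above, and their sum $2\psi_k(u)$ converges. So both are bounded, and a subsequence of $(\psi_k)$ converges uniformly on $[a,b]$. Thus $\gamma$ is continuous on $[a,b]$. The nonempty set $\Sigma\cap[a,b]$ is therefore open and closed in $[a,b]$, whence $a,b\in\Sigma$. This proves (ii) with $F=\Sigma$.

(ii)⇒(i). Let $Q$ be a closed radiant set missing $C$. Enlarging it, we may assume that $\ker w\subseteq Q$. Its gauge $\mu(x)=\inf\{s>0:x\in sQ\}$ is lower semicontinuous, and $\mu>w$ on $F$. Fix $M>\max_Fw$ and put
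$$E=\{(u,s):u\in\mathbb S,\ \min\{\mu(u),M\}\le s\le M\},\qquad \Gamma=\{(u,w(u)):u\in F\}.$$
Both sets are compact, and $\Gamma$ is convex.

The closed convex set $E'=\operatorname{co}E+(\{0\}\times\mathbb R_+)$ misses $\Gamma$. Indeed, a convex combination of points of $\mathbb S$ that lies in the face $F$ involves only points of $F$, and at these points $s>w(u)$. Strongly separate $E'$ from $\Gamma$. The hyperplane is not vertical, because $(u,M)\in E'$ for $u\in F$. We obtain $\ell$ and $\alpha$ with
$$w(u)<\ell(u)-\alpha\quad(u\in F),\qquad \ell(u)-\alpha<\mu(u)\quad(u\in\mathbb S).$$
Applying the second inequality to two opposite points of $\mathbb S\cap\ker w$ gives $\alpha>0$.

So $\psi=\ell-\alpha\|\cdot\|$ is at most $1$ on $Q$. By compactness of $F$, there is $\eta>0$ with $\psi\ge1+2\eta$ on $C$. The function $\psi/(1+\eta)$ yields a uniform certificate. □

For a strictly convex norm, such as the Euclidean one, the sets in Theorem 7(ii) are the half-lines $[1,\infty)q$ with $q\ne0$. For the $\ell_1$ norm they include $\{y\ge0:\langle w,y\rangle\ge1\}$ with all $w_i>0$.

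## 5 Conclusion

For a closed convex coradiant set avoiding the origin, conditions (G) and (R) are necessary and sufficient for a sublinear characterization of proper ε-efficiency that holds for all outcome sets with no loss of tolerance. Under these conditions the scalarizing function can be a linear functional plus an equivalent norm. Condition (G) alone gives an explicit one-parameter scalarization that is exact outside one threshold tolerance.

In the compact-base setting of [16], the separation property can be dropped once the norm is allowed to range over a one-parameter family determined by $C$. In $\mathbb R^p$, the original norm suffices only for truncated cones over faces of its unit ball. We have not treated the fixed-norm classification in infinite dimensions.
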